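# LOCAL AND QUANTITATIVE OPTIMALITY CRITERIA FOR THE M-CONVEX SUBMODULAR FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

Murota's potential and negative-cycle criteria decide whether an integer flow minimizes a sum of convex arc costs and an M-convex boundary cost. For real-valued costs we extend both criteria to flows that are not optimal. When an optimum exists, the difference between a feasible flow and a nearest optimal flow decomposes into negative cycles of the auxiliary graph, each of which stays negative up to its multiplicity. Consequently a flow is already correct on the arcs that no negative cycle traverses, and a potential is already correct at the vertices where no path of negative reduced length ends. We also bound the distance to the optimum and the excess cost. For the sum of two M-concave functions in $n\ge2$ variables, the proximity constant $n^2/2$ of Murota–Tamura is replaced by its best possible value, $\lfloor (n-1)^2/4\rfloor+1$.

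## 1. Introduction

The submodular flow problem of Edmonds–Giles [2] unifies minimum cost flows and polymatroid intersection; see Fujishige [3]. Murota [9] added to it a nonseparable cost on the boundary of the flow, and the resulting problem has become a basic model of discrete convex analysis [10].

Let $G=(V,A)$ be a directed graph with $n\ge 2$ vertices and $m$ arcs. Parallel arcs are allowed, but loops are not. An arc $a$ goes from $\partial^+a$ to $\partial^-a$. The boundary $\partial\varphi(v)$ of a flow $\varphi$ is the outflow minus the inflow at $v$. Each arc has a convex cost $f_a:\mathbb Z\to\mathbb R\cup\{+\infty\}$, whose effective domain is the capacity interval of $a$. We are also given $\omega:\mathbb Z^V\to\mathbb R\cup\{-\infty\}$ with nonempty effective domain $B$.

**[M-convex submodular flow problem (P)]** Minimize
$$\Gamma(\varphi)=\sum_{a\in A}f_a(\varphi(a))-\omega(\partial\varphi)\qquad(\varphi\in\mathbb Z^A).$$

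A flow is feasible if its cost is finite. Throughout, $\omega$ is M-concave:

**(EXC)** If $x,y\in B$ and $x(u)>y(u)$, then some $v$ with $x(v)<y(v)$ satisfies
$$\omega(x)+\omega(y)\le\omega(x-\chi_u+\chi_v)+\omega(y+\chi_u-\chi_v).$$

Here $\chi_u$ is the unit vector of $u$. The main theorems of [9] state that a feasible flow is optimal if and only if it admits a potential, and if and only if its auxiliary graph has no negative cycle. They do not say where a non-optimal flow is wrong, or by how much.

For ordinary flows these questions are answered by flow decomposition. The difference between $\varphi$ and a nearest optimal flow $\psi$ splits into cycles, and each of them is negative, since otherwise it could be removed from $\psi$. Such decompositions underlie proximity theorems (Hochbaum–Shanthikumar [4]) and the convergence of cycle canceling (Weintraub [14]). For submodular flows the argument breaks down, because removing a cycle from $\psi$ may destroy feasibility (Example 3.1).

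Several partial substitutes are known. Murota–Tamura [12] treated the sum of two M-concave functions, an equivalent form of (P). They proved that a point with no improving cycle at step length $\alpha$ lies within $\ell_\infty$-distance $\frac{n^2}{2}(\alpha-1)$ of an optimum. For linear costs, Wallacher–Zimmermann [13] obtained a polynomial cycle-canceling algorithm by weighting arcs with reciprocal capacities. For a single matroid with ordered elements, Csáji–Király–Yokoi [1] matched a base to the optimal base by exchanges that are all improving. Polynomial scaling algorithms for (P) are due to Iwata–Shigeno [7] and Iwata–Moriguchi–Murota [6]. Recent extensions in other directions concern root systems [5] and measurable spaces [15].

In this paper we prove that the decomposition into negative cycles does hold for (P), provided that the exchange arcs are chosen suitably (Theorem 3.1). Put
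$$N=m+\lfloor n^2/4\rfloor,\qquad K=N-n+1 .$$
When (P) has an optimal flow, the decomposition has the following consequences.

* **The negative-cycle criterion holds arc by arc.** A nearest optimal flow agrees with $\varphi$ on every arc that no negative cycle traverses. It differs by at most $K(\alpha-1)$ on every arc traversed by no cycle that is still negative at step length $\alpha$ (Theorem 3.2).
* **The potential criterion holds vertex by vertex.** Any potential can be made optimal by changing it only at the ends of paths of negative reduced length (Theorem 3.3).
* **Both criteria measure the excess cost.** If they hold with tolerance $\delta$, in the sense of Section 3, the excess cost is at most $N\delta$. Otherwise a change along one cycle gains more than $\delta$ (Theorem 3.4). The case $\delta=0$ is the equivalence proved in [9].

The constants $K$ and $N$ are best possible for all $m\ge n-1$. For two M-concave functions we obtain the exact proximity constant $\lfloor (n-1)^2/4\rfloor+1$, under a hypothesis that is weaker than that of [12] and may be imposed on one coordinate at a time (Theorem 4.1). Our costs are real, whereas [9] allows any totally ordered group, and our proofs use the potential criterion of [9].

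Section 2 proves the main tool, an exchange theorem for M-concave functions that contains both the upper-bound lemma of [9] and the theorem of [1]. The criteria are stated in Section 3 and the proximity theorem in Section 4. Their proofs are in Section 5, and the Appendix shows that the constants are sharp.

## 2. M-concave functions

### 2.1. Definitions

We write $\|x\|$ for the $\ell_1$-norm, $x(S)=\sum_{v\in S}x(v)$, and $t^+=\max(t,0)$. The positive and negative supports of $x$ are $\mathrm{supp}^+(x)$ and $\mathrm{supp}^-(x)$. The box $[x,y]$ consists of the integer vectors lying coordinatewise between $x$ and $y$. "Nearest" always refers to the $\ell_1$-norm.

Let $\omega$ be M-concave. Then $B$ is the set of integer points of an integral base polyhedron [9, Section 2.1], so $x(V)$ is constant on $B$. It is immediate from (EXC) that
$$\omega[p](x)=\omega(x)+\langle p,x\rangle\qquad(p\in\mathbb R^V)$$
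is M-concave, and that so is the restriction of $\omega$ to a box that meets $B$.

For $x\in B$, distinct $u,v\in V$ and an integer $\alpha\ge0$, put $x^\alpha_{uv}=x-\alpha\chi_u+\alpha\chi_v$. By (EXC), the function $\alpha\mapsto\omega(x^\alpha_{uv})$ is finite on an interval and concave. The gain from the $\alpha$-th unit of this exchange is
$$\omega^\alpha(x,u,v)=\omega(x^\alpha_{uv})-\omega(x^{\alpha-1}_{uv})\qquad(\alpha\ge1),$$
taken to be $-\infty$ if $x^\alpha_{uv}\notin B$. It is nonincreasing in $\alpha$.

### 2.2. An example

**Example 2.1.** (Transportation sets.) Let $(U,W)$ be a partition of $V$, and let $c:U\times W\to\mathbb Z_{\ge0}\cup\{+\infty\}$. Define
$$B(c)=\Big\{\sum_{u\in U,\,v\in W}\lambda(u,v)(\chi_v-\chi_u)\ \Big|\ \lambda\text{ integral},\ 0\le\lambda\le c\Big\}.$$
This is the set of boundaries of the feasible flows of a network. Hence every affine function restricted to $B(c)$ is M-concave [9, Examples 2.1 and 2.3]. For $\alpha\ge1$, the vector $\alpha(\chi_v-\chi_u)$ belongs to $B(c)$ exactly when $u\in U$, $v\in W$ and $\alpha\le c(u,v)$. ∎

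### 2.3. Fundamental properties

We first bound the distance to a maximizer in one coordinate. The argument is the one behind the proximity theorem of Moriguchi–Murota–Shioura [8].

**Lemma 2.1.** *Let $z$ maximize $\omega$, let $x\in B$, and let $x(u)>z(u)$. There are at least $x(u)-z(u)$ pairs $(v,\alpha)$ with $v\in\mathrm{supp}^-(x-z)$, $\alpha\ge1$ and $\omega^\alpha(x,u,v)\ge0$.*

*Proof.* Put $x_0=x$. For $0\le j<x(u)-z(u)$, apply (EXC) to $x_j$, $z$ and $u$. Since $z$ is a maximizer, we obtain $v_j\in\mathrm{supp}^-(x_j-z)\subseteq\mathrm{supp}^-(x-z)$ such that
$$x_{j+1}=x_j-\chi_u+\chi_{v_j}\quad\text{satisfies}\quad\omega(x_{j+1})\ge\omega(x_j).$$

Suppose that $v_j=v$ is the $\alpha$-th occurrence of $v$ in this sequence. We show that $\omega^\alpha(x,u,v)\ge0$ by induction on $\alpha$, so we may assume $x^{\alpha-1}_{uv}\in B$. The vector $x_{j+1}-x^{\alpha-1}_{uv}$ is positive at $v$ and negative only at $u$. Thus (EXC) gives
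$$\omega(x_{j+1})+\omega(x^{\alpha-1}_{uv})\le\omega(x_j)+\omega(x^\alpha_{uv}),$$
which proves the assertion. Different indices $j$ yield different pairs $(v,\alpha)$. ∎

The next theorem is the main tool of the paper.

**Theorem 2.2.** ("ascending transportation") *Let $x,y\in B$, and suppose that $y$ maximizes $\omega$ on $[x,y]$. Put $U=\mathrm{supp}^+(x-y)$ and $W=\mathrm{supp}^-(x-y)$. There is $\lambda:U\times W\to\mathbb Z_{\ge0}$ such that*
$$y-x=\sum_{u,v}\lambda(u,v)(\chi_v-\chi_u),\tag{2.1}$$
$$\omega^{\lambda(u,v)}(x,u,v)\ge0\quad\text{whenever }\lambda(u,v)>0,\tag{2.2}$$
$$\omega(y)-\omega(x)\le\sum_{u,v}\big[\omega(x^{\lambda(u,v)}_{uv})-\omega(x)\big].\tag{2.3}$$

*Proof.* We may assume $x\ne y$. We may also replace $\omega$ by its restriction to $[x,y]$, so that $B$ is finite and $y$ is a global maximizer. Put $d(w)=|x(w)-y(w)|$, and note that $d(U)=d(W)$.

Form a bipartite multigraph on $U\cup W$ with edge set
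$$E=\{(u,v,\alpha)\mid u\in U,\ v\in W,\ \alpha\ge1,\ \omega^\alpha(x,u,v)\ge0\}.$$
The edge $e=(u,v,\alpha)$ joins $u$ and $v$ and has weight $g(e)=\omega^\alpha(x,u,v)$.

It suffices to find a subset of $E$ with degree $d(w)$ at every $w$ and weight at least $\omega(y)-\omega(x)$. Indeed, let $\lambda(u,v)$ count the chosen edges between $u$ and $v$. The degree condition is (2.1), and (2.2) and (2.3) follow because $\omega^\alpha$ is nonincreasing in $\alpha$.

The linear relaxation of this subgraph problem, with variables between $0$ and $1$, has a totally unimodular matrix. Its dual is the unconstrained minimization of
$$D(q)=\sum_{u\in U}q(u)d(u)-\sum_{v\in W}q(v)d(v)+\sum_{e=(u,v,\alpha)\in E}\big(g(e)-q(u)+q(v)\big)^+ .$$
By linear programming duality, both feasibility and the weight bound will follow from
$$D(q)\ge\omega(y)-\omega(x)\qquad(q\in\mathbb R^{U\cup W}).\tag{2.4}$$

Fix $q$. For real $t$ define
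$$\omega_t(z)=\omega(z)-\sum_{v\in W}(t-q(v))^+\,(z(v)-x(v)),\qquad F(t)=\max_{z\in B}\omega_t(z).$$
Each $\omega_t$ is M-concave, and $F$ is continuous and piecewise linear with finitely many pieces. At $t_0=\min q$ we have $F(t_0)=\omega(y)$. For large $t$ we have $F(t)=\omega(x)$, because every $z\in B$ other than $x$ satisfies $z\ge x$ on $W$ and $z(W)>x(W)$.

Let $t$ be neither a breakpoint of $F$ nor a value of $q$. Let $z$ be a maximizer of $\omega_t$ nearest to $y$. The function $s\mapsto\omega_s(z)$ touches $F$ from below at $t$, and so
$$-F'(t)=\sum_{v\in W:\,q(v)<t}(z(v)-x(v)).\tag{2.5}$$
We estimate the right-hand side by means of two observations.

First, $z(v)=y(v)$ for every $v\in W$ with $q(v)>t$. Otherwise $y(v)>z(v)$, and (EXC) gives $u$ with $y(u)<z(u)$ and
$$\omega(y)+\omega(z)\le\omega(y-\chi_v+\chi_u)+\omega(z+\chi_v-\chi_u).$$
Necessarily $u\in U$. As $y$ maximizes $\omega$, the point $z'=z+\chi_v-\chi_u$ satisfies $\omega(z')\ge\omega(z)$. Neither $u$ nor $v$ is penalized in $\omega_t$. Thus $z'$ is a maximizer of $\omega_t$ nearer to $y$, a contradiction.

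Second, for $u\in U$ and $v\in W$ we have
$$\omega_t^\alpha(x,u,v)=\omega^\alpha(x,u,v)-(t-q(v))^+.$$
Lemma 2.1, applied to $\omega_t$, therefore shows that $x(u)-z(u)$ is at most the number of edges $e=(u,v,\alpha)\in E$ at $u$ with $g(e)\ge t-q(v)$.

By the first observation and $z(V)=x(V)$, the right-hand side of (2.5) equals
$$\sum_{u\in U}(x(u)-z(u))-\sum_{v\in W:\,q(v)>t}d(v).$$
Bound $x(u)-z(u)$ by $d(u)$ if $q(u)>t$, and by the second observation if $q(u)<t$. This yields
$$-F'(t)\le\sum_{u\in U:\,q(u)>t}d(u)-\sum_{v\in W:\,q(v)>t}d(v)+\big|\{e=(u,v,\alpha)\in E\mid q(u)<t\le q(v)+g(e)\}\big|.$$

Now integrate over $t\ge t_0$. The left-hand side gives $\omega(y)-\omega(x)$. The right-hand side gives $D(q)-t_0(d(U)-d(W))=D(q)$. This proves (2.4). ∎

**Remark 2.1.** For a linear function on the bases of a matroid, (2.1) and (2.2) are the exchange theorem of Csáji–Király–Yokoi [1].

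For arbitrary $x,y\in B$, a linear function can be added to $\omega$ so that $y$ becomes a maximizer on $[x,y]$. Hence (2.1) and (2.3) can always be achieved, and by concavity they imply the upper-bound lemma [9, Lemma 2.3]. These two conditions alone can also be derived from the multiple exchange property [11]. The additional sign condition (2.2) is what makes our criteria local. ∎

## 3. Optimality criteria

We use the potential criterion in the following form.

**Theorem A.** (Murota [9, Theorem 3.1 and Appendix]; see also [10, Chapter 9]) *A feasible flow $\psi$ is optimal for* (P) *if and only if some $p\in\mathbb R^V$ has the following properties:*

(i) *for each $a\in A$, $\psi(a)$ minimizes $f_a(t)+(p(\partial^+a)-p(\partial^-a))t$ over $t\in\mathbb Z$;*

(ii) *$\partial\psi$ maximizes $\omega[p]$.*

Such a $p$ is called an optimal potential.

Let $\varphi$ be feasible and $x=\partial\varphi$. We consider three kinds of arcs on $V$: the arcs $a\in A$, their reverses $\bar a$, and the *exchange arcs* $(u,v)$ with $u\ne v$. The cost of sending an integral amount $\alpha\ge0$ through them is
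$$\begin{aligned}
h_a(\alpha)&=f_a(\varphi(a)+\alpha)-f_a(\varphi(a)),\\
h_{\bar a}(\alpha)&=f_a(\varphi(a)-\alpha)-f_a(\varphi(a)),\\
h_{(u,v)}(\alpha)&=\omega(x)-\omega(x^\alpha_{uv}).
\end{aligned}$$
Each $h_e$ is convex and $h_e(0)=0$. The auxiliary graph $G_\varphi=(V,A_\varphi)$ consists of the arcs $e$ with $h_e(1)<+\infty$. For $\alpha\ge1$ define
$$\gamma^\alpha_\varphi(e)=h_e(\alpha)-h_e(\alpha-1),$$
taken to be $+\infty$ if $h_e(\alpha)=+\infty$. Then $(G_\varphi,\gamma^1_\varphi)$ is the auxiliary network of [9].

All paths and cycles are directed and simple. A cycle is *$\alpha$-negative* if its $\gamma^\alpha_\varphi$-length is negative; it is then $\beta$-negative for $1\le\beta\le\alpha$. A negative cycle is a $1$-negative one. For a cycle $Q$, let $\xi_Q\in\{0,\pm1\}^A$ be the change of flow caused by sending one unit around $Q$: an arc $a\in Q$ contributes $+1$ to $\xi_Q(a)$, and $\bar a\in Q$ contributes $-1$.

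A feasible flow $\psi$ is *irredundant* with respect to $\varphi$ if it is the unique minimizer of $\Gamma$ on $[\varphi,\psi]$. Every optimal flow nearest to $\varphi$ is irredundant. More generally, for any feasible $\psi'$, a minimizer of $\Gamma$ on $[\varphi,\psi']$ nearest to $\varphi$ is irredundant. Hence
$$\text{for every feasible }\psi'\text{ there is an irredundant }\psi\text{ with }\Gamma(\psi)\le\Gamma(\psi').\tag{3.1}$$

**Theorem 3.1.** (decomposition into negative cycles) *Let $\varphi$ be feasible and let $\psi$ be irredundant with respect to $\varphi$. There are $k\le K$ cycles $Q_1,\dots,Q_k$ of $G_\varphi$ and positive integers $\alpha_1,\dots,\alpha_k$ such that*

(a) *$\psi-\varphi=\sum_i\alpha_i\xi_{Q_i}$, with no cancellation of signs in any coordinate;*

(b) *each $Q_i$ is $\alpha_i$-negative;*

(c) *$\sum_i\sum_{e\in Q_i}h_e(\alpha_i)\le\Gamma(\psi)-\Gamma(\varphi)$.*

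*Proof.* See Section 5.1. ∎

**Example 3.1.** The choice of exchange arcs matters even for linear costs. Let $V=\{u_1,u_2,u_3,v_1,v_2,v_3\}$. The three-element subsets other than $\{u_1,v_2,v_3\}$ are the bases of a matroid. Let $B$ consist of their characteristic vectors minus that of $\{u_1,u_2,u_3\}$, and let $\omega=0$ on $B$. Take three arcs $(v_i,u_i)$ with capacity interval $[0,1]$ and unit costs $1,-2,-2$.

The unique optimal flow is $\psi=(1,1,1)$. At $\varphi=0$, the exchange arcs $(u_i,v_i)$ form an optimal transportation for the upper-bound lemma of [9]. They split $\psi$ into cycles of lengths $1,-2,-2$. The positive cycle cannot be dropped, since $(0,1,1)$ is infeasible. The exchange arcs $(u_1,v_2)$, $(u_2,v_1)$, $(u_3,v_3)$ give instead two cycles, of lengths $-1$ and $-2$. ∎

**Theorem 3.2.** (local negative-cycle criterion) *Let $\varphi$ be feasible and let $\psi$ be irredundant with respect to $\varphi$, for instance a nearest optimal flow. The following hold for all $a\in A$, $v\in V$ and integers $\alpha\ge1$.*

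(1) *If no $\alpha$-negative cycle contains $a$, then $\psi(a)\le\varphi(a)+K(\alpha-1)$.*

(2) *If no $\alpha$-negative cycle contains $\bar a$, then $\psi(a)\ge\varphi(a)-K(\alpha-1)$.*

(3) *If no $\alpha$-negative cycle visits $v$, then $|\partial\psi(v)-\partial\varphi(v)|\le K(\alpha-1)$.*

*If $G_\varphi$ has no $\alpha$-negative cycle at all for some $\alpha$, then* (P) *has an optimal flow.*

*Proof.* See Section 5.2. ∎

For $\alpha=1$ the error terms vanish. The sufficiency of Murota's negative-cycle condition is the case where the hypotheses hold for all arcs at once.

For $p\in\mathbb R^V$, the reduced length of $e\in A_\varphi$ is $\gamma^1_\varphi(e)+p(\partial^+e)-p(\partial^-e)$. Let $-\rho(v)$ be the least reduced length of a path in $G_\varphi$ ending at $v$. The path with no arcs is allowed, so $\rho(v)\ge0$.

**Theorem 3.3.** (local potential criterion) *Suppose that* (P) *has an optimal flow. For every feasible $\varphi$ and every $p\in\mathbb R^V$ there is an optimal potential $p^*$ with*
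$$p(v)-\rho(v)\le p^*(v)\le p(v)\qquad(v\in V).$$

*Proof.* See Section 5.2. ∎

We turn to the excess cost. A *rounding* of a real vector is obtained by rounding each coordinate up or down to an adjacent integer, leaving integral coordinates unchanged. A *cycle step* from $\varphi$ is a feasible rounding of $\varphi+s\xi_Q$, where $Q$ is a cycle of $G_\varphi$ and $s>0$ is real. For $\delta\ge0$ consider the following conditions.

**(OPT$_\delta$)** $\Gamma(\varphi)\le\Gamma(\psi)+\delta$ for every feasible flow $\psi$.

**(CYC$_\delta$)** $\Gamma(\varphi)\le\Gamma(\psi)+\delta$ for every cycle step $\psi$ from $\varphi$.

**(NNC$_\delta$)** $G_\varphi$ has no cycle of negative length with respect to
$$\ell_\delta(e)=\inf_{\alpha\ge1}\frac{h_e(\alpha)+\delta}{\alpha}.$$

**(POT$_\delta$)** Some $p\in\mathbb R^V$ satisfies
$$h_e(\alpha)+\alpha\,(p(\partial^+e)-p(\partial^-e))\ge-\delta\qquad(e\in A_\varphi,\ \alpha\ge1).$$

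By convexity, $h_e(1)\le\ell_\delta(e)\le h_e(1)+\delta$, so $\ell_\delta$ is finite and $\ell_0=\gamma^1_\varphi$. Also, (POT$_0$) amounts to (i) and (ii) of Theorem A, since a local maximizer of an M-concave function is global [9, Theorem 2.2].

**Theorem 3.4.** (quantitative criteria) *For every feasible flow $\varphi$ and every $\delta\ge0$,*
$$(\mathrm{OPT}_\delta)\Rightarrow(\mathrm{CYC}_\delta)\Rightarrow(\mathrm{NNC}_\delta)\Leftrightarrow(\mathrm{POT}_\delta)\Rightarrow(\mathrm{OPT}_{N\delta}).$$

*Proof.* See Section 5.3. ∎

Remark 3.1 of [9] notes that cycle canceling terminates, without bounding the number of steps. We obtain two estimates, the second of which does not involve the costs.

**Theorem 3.5.** *Let $\varphi$ be feasible but not optimal, and let $\psi$ be an optimal flow nearest to $\varphi$.*

(1) *Some cycle step from $\varphi$ lowers the cost by at least $(\Gamma(\varphi)-\Gamma(\psi))/N$.*

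(2) *One can pass from $\varphi$ to $\psi$ through feasible flows of strictly decreasing cost in at most $N(n+2\ln\|\psi-\varphi\|)$ steps, each of which sends an integral amount around one negative cycle of the current auxiliary graph.*

*Proof.* See Section 5.3. ∎

**Remark 3.1.** These results are structural, and we claim no faster algorithm for (P). Condition (NNC$_\delta$) is an ordinary negative-cycle test once $\ell_\delta$ is known. In contrast, finding a negative cycle through a prescribed arc is NP-hard in general digraphs. The steps in Theorem 3.5(2) are chosen with knowledge of $\psi$. ∎

## 4. Proximity theorem for two M-concave functions

Let $\omega_1,\omega_2$ be M-concave functions on $\mathbb Z^V$, and let $x$ lie in both effective domains. An *$\alpha$-improving cycle* at $x$ is a sequence of distinct elements $u_1,v_1,\dots,u_k,v_k$ such that
$$\sum_{i=1}^k\big[\omega_1^\alpha(x,u_i,v_i)+\omega_2^\alpha(x,u_{i+1},v_i)\big]>0,\qquad u_{k+1}=u_1.\tag{4.1}$$

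**Theorem 4.1.** *Let $n\ge2$ and $\kappa=\lfloor (n-1)^2/4\rfloor+1$, and let $\alpha\ge1$ be an integer.*

(1) *If $y$ is a maximizer of $\omega_1+\omega_2$ nearest to $x$, then $|y(w)-x(w)|\le\kappa(\alpha-1)$ for every $w$ that lies on no $\alpha$-improving cycle.*

(2) *If there is no $\alpha$-improving cycle, then $\omega_1+\omega_2$ has a maximizer $y$ with $\|y-x\|_\infty\le\kappa(\alpha-1)$.*

*For every $n$ and $\alpha$ there is an instance in which the bound in* (2) *cannot be lowered.*

*Proof.* See Section 5.4 and the Appendix. ∎

**Remark 4.1.** Murota–Tamura [12] (see also [10, Chapter 8]) prove (2) with $n^2/2$ in place of $\kappa$, so the quadratic order is due to them. They exclude the cycles that satisfy (4.1) with the total gains $\omega_j(x^\alpha_{uv})-\omega_j(x)$ in place of the last-unit gains. The total gain is at least $\alpha\,\omega_j^\alpha(x,u,v)$, so their hypothesis implies ours. ∎

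## 5. Proofs

### 5.1. Proof of Theorem 3.1

Put $x=\partial\varphi$, $y=\partial\psi$, $U=\mathrm{supp}^+(x-y)$ and $W=\mathrm{supp}^-(x-y)$.

**Lemma 5.1.** *If $\psi$ is irredundant with respect to $\varphi$, there is a circulation $\lambda:A_\varphi\to\mathbb Z_{\ge0}$ with the following properties.*

(1) *$\lambda(a)=(\psi(a)-\varphi(a))^+$ and $\lambda(\bar a)=(\varphi(a)-\psi(a))^+$, and every exchange arc in the support of $\lambda$ goes from $U$ to $W$. In particular, the support has at most $N$ arcs.*

(2) *Every cycle $Q$ in the support satisfies $\sum_{e\in Q}\gamma_\varphi^{\lambda(e)}(e)<0$.*

(3) *$\sum_eh_e(\lambda(e))\le\Gamma(\psi)-\Gamma(\varphi)$.*

*Proof.* Restrict each $f_a$ to the interval between $\varphi(a)$ and $\psi(a)$, and add $\varepsilon|t-\varphi(a)|$ to $f_a(t)$. The box $[\varphi,\psi]$ is finite and $\psi$ is its unique minimizer. Hence $\psi$ is optimal for the modified problem when $\varepsilon>0$ is small. Let $p$ be a potential given by Theorem A for this problem.

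Define $\lambda(a)$ and $\lambda(\bar a)$ as in (1). Suppose that $e\in\{a,\bar a\}$ has $\lambda(e)>0$. Comparing $\psi(a)$ in condition (i) with its neighbor in the direction of $\varphi(a)$, we get
$$\gamma_\varphi^{\lambda(e)}(e)+p(\partial^+e)-p(\partial^-e)\le-\varepsilon.\tag{5.1}$$

By condition (ii), $y$ maximizes $\omega[p]$. Define $\lambda$ on the exchange arcs by applying Theorem 2.2 to $\omega[p]$. By (2.1) this part of $\lambda$ has boundary $x-y$. The other part has boundary $y-x$, so $\lambda$ is a circulation. For an exchange arc $e$ with $\lambda(e)>0$, condition (2.2) reads
$$\gamma_\varphi^{\lambda(e)}(e)+p(\partial^+e)-p(\partial^-e)\le0.\tag{5.2}$$

The exchange arcs in the support go from $U$ to $W$, so every cycle in the support contains an arc of another kind. Summing (5.1) and (5.2) around the cycle gives (2).

Finally, by (2.1) the terms involving $p$ cancel in (2.3). Thus the exchange arcs contribute at most $\omega(x)-\omega(y)$ to the sum in (3). The other arcs contribute exactly $\sum_a[f_a(\psi(a))-f_a(\varphi(a))]$. ∎

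To prove Theorem 3.1, decompose $\lambda$ by repeatedly choosing a cycle $Q_i$ in the remaining support and subtracting the largest possible multiple $\alpha_i$ of it.

Property (a) follows from Lemma 5.1(1). Property (b) follows from Lemma 5.1(2), since $\alpha_i\le\lambda(e)$ for $e\in Q_i$. A convex function vanishing at $0$ is superadditive on $\mathbb Z_{\ge0}$, so
$$\sum_{i:\,e\in Q_i}h_e(\alpha_i)\le h_e(\lambda(e)).$$
Together with Lemma 5.1(3), this gives (c).

Each $Q_i$ contains an arc used by no later cycle, so the cycles are linearly independent. Extend $(U,W)$ to a partition $(U',W')$ of $V$ into nonempty sets. The cycles lie in the graph formed by the $m$ arcs of $G$, suitably oriented, and all exchange arcs from $U'$ to $W'$. This graph is connected, so its cycle space has dimension $m+|U'||W'|-n+1\le K$. Hence $k\le K$. ∎

### 5.2. Proof of Theorems 3.2 and 3.3

Take the decomposition of Theorem 3.1. A cycle $Q_i$ with $\alpha_i\ge\alpha$ is $\alpha$-negative. Under the hypothesis of Theorem 3.2(1), every $Q_i$ containing $a$ therefore has $\alpha_i\le\alpha-1$, and there are at most $K$ of them. This proves (1), and (2) is symmetric. The same count proves (3), because $|\partial\xi_Q(v)|\le1$, with $\partial\xi_Q(v)=0$ if $Q$ avoids $v$.

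If there is no $\alpha$-negative cycle, then (1) and (2) leave only finitely many irredundant flows. By (3.1) the cheapest of them is optimal. This proves Theorem 3.2.

For Theorem 3.3, enlarge the problem by a vertex $r$ whose boundary is fixed at zero. For each $v\in V$, add an arc $(r,v)$ with unit cost $p(v)$ and an arc $(v,r)$ with unit cost $\rho(v)-p(v)$. Both have capacity interval $[0,+\infty)$. Extend $\varphi$ by zero on the new arcs.

In the new auxiliary graph, a cycle through $r$ consists of an arc $(r,u)$, a path $P$ from $u$ to some $v$ in $G_\varphi$, and the arc $(v,r)$. Its length is the reduced length of $P$ plus $\rho(v)$, which is nonnegative. By Theorem 3.2(1) with $\alpha=1$, every irredundant flow of the enlarged problem vanishes on the new arcs. It follows from (3.1) that an optimal flow of (P), extended by zero, is optimal for the enlarged problem.

Let $p^*$ be a potential for this flow, shifted by a constant so that $p^*(r)=0$. Its restriction to $V$ is an optimal potential for (P). On the new arcs, condition (i) says
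$$p(v)-p^*(v)\ge0,\qquad\rho(v)-p(v)+p^*(v)\ge0.$$
These are the required inequalities. ∎

### 5.3. Proof of Theorems 3.4 and 3.5

The exchange arcs of a cycle need not be usable simultaneously. We handle this by taking a convex combination with reciprocal weights, an idea used for linear costs in [13].

**Lemma 5.2.** *Let $Q$ be a cycle of $G_\varphi$, and let $\alpha_e$ $(e\in Q)$ be positive integers with $h_e(\alpha_e)<+\infty$. If $s>0$ and $\sum_{e\in Q}s/\alpha_e\le1$, then some rounding $\varphi'$ of $\varphi+s\xi_Q$ is feasible and satisfies*
$$\Gamma(\varphi')-\Gamma(\varphi)\le s\sum_{e\in Q}\frac{h_e(\alpha_e)}{\alpha_e}.$$

*Proof.* If $Q=\{a,\bar a\}$, then $\xi_Q=0$ and the right-hand side is nonnegative by convexity. No other cycle contains both $a$ and $\bar a$, so we may assume that $Q$ contains no such pair.

Put $\theta_e=s/\alpha_e$, $\tilde\varphi=\varphi+s\xi_Q$ and $\tilde x=\partial\tilde\varphi$. Let $C$ be the set of exchange arcs of $Q$. Then
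$$\tilde x=\Big(1-\sum_{e\in C}\theta_e\Big)x+\sum_{e=(u,v)\in C}\theta_e\,x^{\alpha_e}_{uv}\tag{5.3}$$
is a convex combination of points of $B$.

Restrict each $f_a$ to $\{\lfloor\tilde\varphi(a)\rfloor,\lceil\tilde\varphi(a)\rceil\}$. It is finite there, because $\lceil s\rceil\le\alpha_e$ for $e\in Q$. The restricted problem has the real submodular flow $\tilde\varphi$. A submodular flow system with integral capacities and an integral base polyhedron has an integral solution whenever it has a real one [2], [3]. So the restricted problem is feasible. Let $\varphi'$ be an optimal flow for it, and let $p$ be a potential given by Theorem A.

Write $\tilde f_a$ for the piecewise linear extension of $f_a$. Condition (i), summed over the arcs, and convexity give
$$\begin{aligned}
\sum_af_a(\varphi'(a))+\langle p,\partial\varphi'\rangle
&\le\sum_a\tilde f_a(\tilde\varphi(a))+\langle p,\tilde x\rangle\\
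&\le\sum_af_a(\varphi(a))+\sum_{e\in Q\setminus C}\theta_eh_e(\alpha_e)+\langle p,\tilde x\rangle .
\end{aligned}$$
Condition (ii), averaged over the points in (5.3), gives
$$\omega(\partial\varphi')+\langle p,\partial\varphi'\rangle\ge\omega(x)-\sum_{e\in C}\theta_eh_e(\alpha_e)+\langle p,\tilde x\rangle .$$
Subtracting the second inequality from the first proves the lemma. ∎

We now prove Theorem 3.4. The implication (OPT$_\delta$) ⇒ (CYC$_\delta$) is trivial.

(CYC$_\delta$) ⇒ (NNC$_\delta$): Suppose that $Q$ has negative $\ell_\delta$-length. Choose positive integers $\alpha_e$ with $\sum_{e\in Q}(h_e(\alpha_e)+\delta)/\alpha_e<0$, and put $s=(\sum_{e\in Q}1/\alpha_e)^{-1}$. Then $s\sum_{e\in Q}h_e(\alpha_e)/\alpha_e<-\delta$. Lemma 5.2 gives a cycle step that violates (CYC$_\delta$).

(NNC$_\delta$) ⇔ (POT$_\delta$): The inequalities in (POT$_\delta$) say exactly that $\ell_\delta(e)+p(\partial^+e)-p(\partial^-e)\ge0$ for all $e$. Such a $p$ exists if and only if no cycle has negative $\ell_\delta$-length.

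(POT$_\delta$) ⇒ (OPT$_{N\delta}$): By (3.1) it suffices to compare $\varphi$ with an irredundant flow $\psi$. Take $\lambda$ from Lemma 5.1 and $p$ from (POT$_\delta$). Since $\lambda$ is a circulation supported on at most $N$ arcs,
$$\Gamma(\psi)-\Gamma(\varphi)\ge\sum_{e:\,\lambda(e)>0}\big[h_e(\lambda(e))+\lambda(e)(p(\partial^+e)-p(\partial^-e))\big]\ge-N\delta .$$
This completes the proof of Theorem 3.4.

For Theorem 3.5(1), restrict the problem to $[\varphi,\psi]$. For every $\delta$ with $0\le\delta<(\Gamma(\varphi)-\Gamma(\psi))/N$, Theorem 3.4 gives a cycle step in this box that gains more than $\delta$. The box is finite, so the assertion follows.

For Theorem 3.5(2), each step will move from the current flow $\varphi$ to a point of $[\varphi,\psi]$. Thus $\psi$ stays irredundant with respect to the current flow. Let $L=\|\psi-\varphi\|>0$, and take $\lambda$, $Q_i$ and $\alpha_i$ as in Section 5.1. Put $s_i=(\sum_{e\in Q_i}1/\lambda(e))^{-1}$. Then
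$$\sum_i\frac{\alpha_i}{s_i}=|\{e\mid\lambda(e)>0\}|\le N,\qquad\sum_i\alpha_i\|\xi_{Q_i}\|=L.$$
Hence some $i$ satisfies $s_i\|\xi_{Q_i}\|\ge L/N$.

Suppose first that $L\ge nN$. Since $\|\xi_{Q_i}\|\le n$, we have $s_i\ge1$. Apply Lemma 5.2 to $Q_i$ with $\alpha_e=\lambda(e)$ and $s=\lfloor s_i\rfloor$. We have $h_e(\alpha)/\alpha\le\gamma^\alpha_\varphi(e)$ by convexity, so Lemma 5.1(2) shows that $\varphi+s\xi_{Q_i}$ is feasible and strictly cheaper. It lies in $[\varphi,\psi]$. As $s\ge s_i/2$, its distance from $\psi$ is at most $(1-\frac1{2N})L$. Since $nN\ge2$, there are at most $2N\ln L_0$ such steps, where $L_0$ is the initial distance.

Suppose next that $L<nN$. Restrict each $f_a$ to $\varphi(a)$ and, if $\psi(a)\ne\varphi(a)$, its neighbor in the direction of $\psi(a)$. The restricted problem has linear arc costs, and its auxiliary graph contains the negative cycles $Q_i$. By [9, Lemma 5.2], sending one unit around a negative cycle with fewest arcs gives a feasible flow of smaller cost. This lowers $L$ by at least one, so fewer than $nN$ such steps occur. ∎

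### 5.4. Proof of Theorem 4.1

We prove the bound in (1) for every $y$ that is the unique maximizer of $\omega_1+\omega_2$ on $[x,y]$. This includes the nearest maximizers. It also gives (2): under the hypothesis of (2) there are only finitely many such $y$, and as in (3.1) the best of them is a global maximizer.

Put $U=\mathrm{supp}^+(x-y)$ and $W=\mathrm{supp}^-(x-y)$. Let $\omega_1'$ be the restriction of $\omega_1(z)-\varepsilon\|z-x\|$ to $[x,y]$. It is M-concave, since the norm is affine on this box. For small $\varepsilon>0$, the point $y$ maximizes $\omega_1'+\omega_2$. By the intersection theorem [9, Theorem 4.1], there is $p$ such that $y$ maximizes both $\omega_1'[-p]$ and $\omega_2[p]$.

Apply Theorem 2.2 to these two functions to obtain $\lambda_1$ and $\lambda_2$. By (2.2),
$$\begin{aligned}
\lambda_1(u,v)\ge\alpha&\ \Longrightarrow\ \omega_1^\alpha(x,u,v)+p(u)-p(v)\ge2\varepsilon,\\
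\lambda_2(u,v)\ge\alpha&\ \Longrightarrow\ \omega_2^\alpha(x,u,v)-p(u)+p(v)\ge0 .
\end{aligned}\tag{5.4}$$

For $u\in U$ and $v\in W$, send $\lambda_1(u,v)$ units from $u$ to $v$ and $\lambda_2(u,v)$ units from $v$ to $u$. By (2.1) this is a circulation in which $|y(w)-x(w)|$ units pass through each $w$. Call an arc *heavy* if it carries at least $\alpha$ units. By (5.4), every cycle of heavy arcs is $\alpha$-improving.

Let $w\in U\cup W$ lie on no cycle of heavy arcs. The count that follows is symmetric in $U$ and $W$, so assume $w\in U$. Split $w$ into a source $w'$ with its outgoing arcs and a sink $w''$ with its incoming arcs, both regarded as members of $U$. We obtain a flow of value $|y(w)-x(w)|$ from $w'$ to $w''$.

Let $S$ be the set of vertices reachable from $w'$ by heavy arcs. Then $w''\notin S$, and no arc leaving $S$ is heavy. Put
$$i=|U\cap S|,\qquad j=|W\setminus S|,\qquad i'=|W\cap S|,\qquad j'=|U\setminus S|.$$
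We have $i,j'\ge1$ and $i+j+i'+j'\le n+1$.

If $i'=0$, no arc leaving $w'$ is heavy. If $j=0$, no arc entering $w''$ is heavy. In both cases the flow value is at most $(n-1)(\alpha-1)\le\kappa(\alpha-1)$.

Otherwise all four numbers are positive, and the number of arcs leaving $S$ is at most
$$ij+i'j'\le(i+i'-1)(j+j'-1)+1\le\lfloor (n-1)^2/4\rfloor+1=\kappa .$$
Each of them carries at most $\alpha-1$ units. Hence $|y(w)-x(w)|\le\kappa(\alpha-1)$. ∎

## A Appendix: Sharpness of the constants

**The constant $K$.** Let $m\ge n-1$. Partition $V$ into $U$ and $W$ with $|U||W|=\lfloor n^2/4\rfloor$, and fix $u_0\in U$ and $v_0\in W$. Let $B=B(c)$ as in Example 2.1, where $c$ is identically equal to an integer $\beta\ge0$. All lower capacities are zero, and the arcs are:

* $a_0=(v_0,u_0)$, the arcs $(v,v_0)$ for $v\in W\setminus\{v_0\}$, and the arcs $(u_0,u)$ for $u\in U\setminus\{u_0\}$, all of infinite capacity;
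* $m-n+1$ parallel arcs $(u_0,v_0)$ of capacity $\beta$.

Let $a_0$ have unit cost $-1$, let the other arcs have cost zero, and let $\omega=0$ on $B$.

The flow on $a_0$ equals the total boundary of $W$ plus the flow on the parallel arcs. Its maximum is therefore $(|U||W|+m-n+1)\beta=K\beta$. Every cycle of the auxiliary graph of $\varphi=0$ uses an arc from $U$ to $W$, and such an arc has $h_e(\beta+1)=+\infty$.

With $\beta=\alpha-1$ there is no $\alpha$-negative cycle, and equality holds in Theorem 3.2(1) for $a_0$ and every optimal $\psi$. With $\beta=1$ all multiplicities in Theorem 3.1 must equal one, so $K$ cycles are needed to reach an optimal flow.

**The constant $N$.** In the same network take $\beta=1$, and let $\psi$ be the flow with $\psi(a_0)=K$. It is positive on every arc. Replace the costs by
$$f_a(t)=-\delta t/\psi(a)\quad(0\le t\le\psi(a)),\qquad\omega(z)=\delta\,z(W)\quad(z\in B).$$
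The zero flow satisfies (POT$_\delta$) with $p=0$, whereas $\Gamma(0)-\Gamma(\psi)=(m+|U||W|)\delta=N\delta$.

**The constant $\kappa$.** Partition $V$ into $U$, $W'$ and $\{v_0\}$, with $|U|=\lceil (n-1)/2\rceil$ and $|W'|=\lfloor (n-1)/2\rfloor$. Fix $w\in U$. Define $c_1$ and $c_2$ on $U\times(W'\cup\{v_0\})$ by the following table, in which $u\in U\setminus\{w\}$ and $v\in W'$.

| | $(w,v_0)$ | $(w,v)$ | $(u,v_0)$ | $(u,v)$ |
|---|---|---|---|---|
| $c_1$ | $+\infty$ | $\alpha-1$ | $0$ | $\alpha-1$ |
| $c_2$ | $\alpha-1$ | $+\infty$ | $+\infty$ | $0$ |

Let $\omega_1(z)=-z(w)$ on $B(c_1)$, let $\omega_2=0$ on $B(c_2)$, and let $x=0$. Only the pair $(w,v_0)$ has finite $\omega_1^\alpha$, and $\omega_2^\alpha(0,w,v_0)=-\infty$. So there is no $\alpha$-improving cycle, and the hypothesis of [12] holds as well.

For $z\in B(c_1)\cap B(c_2)$, using first $c_2$ and then $c_1$ gives
$$-z(w)\le(\alpha-1)+z(W')\le(1+|U||W'|)(\alpha-1)=\kappa(\alpha-1).$$
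Equality is attained by taking every finite entry of the table at its capacity and setting
$$\lambda_2(w,v)=|U|(\alpha-1),\qquad\lambda_2(u,v_0)=|W'|(\alpha-1),\qquad\lambda_1(w,v_0)=(\kappa-|W'|)(\alpha-1).$$
These two transportations define the same vector $z$. Hence every maximizer of $\omega_1+\omega_2$ differs from $x$ by exactly $\kappa(\alpha-1)$ at $w$.
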